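# Bounding the Distance to Equalized Odds at Every Decision Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional parity averages the gaps between groups' error rates over all decision thresholds. We ask whether a regressor with a small average gap can be made to satisfy equalized odds exactly, at every threshold, by a small change in its scores. We determine the answer up to absolute constants. With $k$ groups, average gap $\varepsilon$, and a difference $\kappa$ between the mean scores of the two classes, the expected change needed in the worst case has order
$$\min\{\sqrt{k\varepsilon/\kappa},\ (\varepsilon/\kappa)^{2/5},\ 1\}.$$
If the regressor is calibrated within groups, a change of $5\varepsilon$ suffices, whatever the number of groups, their base rates, and $\kappa$. For two groups we find the best constant in a weighted form of this bound. All upper bounds come from explicit post-processing algorithms.

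## 1 Introduction

Decision thresholds are often chosen after a model has been trained, so it is useful for a fairness guarantee to hold at all of them. Kwegyir-Aggrey et al. [1] measure progress toward this goal by *distributional parity*, the gap between two groups' rates averaged over thresholds. They measure the cost of a repair by the expected absolute change in the score.

For demographic parity these two quantities are proportional, and optimal transport converts one into the other [3, 4]. For equalized odds, [1] minimizes the gap along the one-parameter path of geometric repair [5] and finds experimentally that little remains. A small gap, however, only says that the score distributions are close *given the label*. A repair does not see the label, so it must move positives and negatives together. This raises a question: *Is a regressor that nearly satisfies distributional parity close to one that satisfies it exactly?*

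**Our Work.** The main idea is to exchange equal masses of individuals between two score values. This preserves the overall score distribution and changes only how the labels are spread over it. It leads to four results. **(1)** We find the worst-case distance to equalized odds, jointly in the gap, the number of groups, and the separation between the classes (Theorem 4.1). The exponent is $1/2$ for a fixed number of groups and $2/5$ uniformly in that number. **(2)** For $n$-dimensional scores the second exponent becomes $(n+1)/(3n+2)$ (Theorem 4.2). **(3)** For calibrated regressors, which include those modeled in [1], the distance is linear in the gap, and we find the sharp constant for two groups (Theorem 4.3). **(4)** For these regressors the whole trade-off between risk and equalized odds is linear up to constants (Corollary 4.1), although monotone repairs cannot realize it (Proposition 3.2).

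## 2 Background

Let $X$ be the features, $G\in\{1,\dots,k\}$ the group, and $Y\in\{0,1\}$ the label, with $k\ge2$. Group $g$ has proportion $\rho_g>0$ and base rate $p_g=\Pr[Y=1\mid G=g]\in(0,1)$. A regressor $f$ gives a score $S=f(X,G)\in[0,1]$. Let $\mu_g$ be the law of $S$ given $G=g$, and $\mu_{g,y}$ its law given $G=g$ and $Y=y$.

We call $f$ *calibrated* if $\Pr[Y=1\mid S,G]=S$. Its *separation* is
$$\kappa(f)=\max_g\big|\mathbb E[S\mid G=g,Y=1]-\mathbb E[S\mid G=g,Y=0]\big|,$$
a groupwise form of Tjur's coefficient of discrimination [10]. We write $\|\cdot\|$ for the $L^1$ norm and $\phi_\pm$ for positive and negative parts.

### 2.1 Wasserstein Distance and Distributional Parity

For probability measures on $[0,1]$, the distance $\mathcal W_1(\mu,\nu)$ is the area between their distribution functions. It also equals the largest value of $\int\zeta\,d(\mu-\nu)$ over 1-Lipschitz $\zeta$. At threshold $\tau$, group $g$ has true positive rate $\mu_{g,1}([\tau,1])$ and false positive rate $\mu_{g,0}([\tau,1])$. Gaps averaged over $\tau$ are therefore Wasserstein distances.

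**Definition 2.1 (Distributional Parity [1]).** Set
$$\mathcal U_{\rm TPR}(f)=\max_{g,g'}\mathcal W_1(\mu_{g,1},\mu_{g',1}),\qquad \mathcal U_{\rm FPR}(f)=\max_{g,g'}\mathcal W_1(\mu_{g,0},\mu_{g',0}),$$
and $\mathcal U_{\rm EO}=\mathcal U_{\rm TPR}+\mathcal U_{\rm FPR}$. Define $\mathcal U_{\rm PR}$ in the same way from the laws $\mu_g$.

The definition in [1] is for two groups. We extend it by taking the worst pair.

## 3 A Metric View of All-Threshold Fairness

**Definition 3.1 (Distance to Equalized Odds).** A *repair* draws a new score $T\in[0,1]$ from a Markov kernel $K_G(S,\cdot)$. It is *exact* if, for each $y$, the law $\mu_{g,y}K_g$ does not depend on $g$. Its risks are
$$\mathcal R_g=\mathbb E\big[|T-S|\,\big|\,G=g\big],\qquad \mathcal R=\sum_g\rho_g\mathcal R_g.$$
The distance $\mathcal D(f)$ is the infimum of $\mathcal R$ over exact repairs.

Exactness means that every threshold on $T$ satisfies equalized odds. Constant repairs are exact, so $\mathcal D(f)\le1$.

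**A Note on Randomization.** If the $\mu_g$ have no atoms, as assumed in [1], deterministic repairs give the same infimum (Lemma A.3). If also $X=S$, every regressor is a deterministic repair. Then $\mathcal D(f)$ is the value of the program in [1, Section 3.1] at zero tolerance.

One comparison between gap and distance is immediate. Let $\pi=\min_{g,y}\Pr[G=g,Y=y]$.

**Proposition 3.1.** *A repair with risk $\mathcal R$ lowers $\mathcal U_{\rm EO}$ by at most $\mathcal R/\pi$. In particular, $\mathcal D(f)\ge\pi\,\mathcal U_{\rm EO}(f)$.*

**The case of positive rates.** For demographic parity the converse is also easy. Transporting each $\mu_g$ monotonically to $\mu_1$ costs each group at most $\mathcal U_{\rm PR}(f)$.

**Passing to equalized odds.** Strictly increasing maps preserve each group's ROC curve, so they cannot equalize different curves [2, 14]. Allowing ties does not help, even for calibrated scores with a tiny gap.

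**Proposition 3.2.** *For every $z\in(0,1/4]$ there is a calibrated two-group regressor with $\mathcal U_{\rm EO}\le4z$ for which every exact repair by nondecreasing maps is constant and has risk at least $1/8$.*

## 4 Bounding the Distance with Distributional Parity

### 4.1 The Rate for Arbitrary Regressors

Write $\Phi_k(x)=\min\{\sqrt{kx},\,x^{2/5},\,1\}$.

**Theorem 4.1.**

*(a) Every regressor with $\kappa(f)>0$ has an exact repair such that, for all $g$,*
$$\mathcal R_g\le300\,\Phi_k\big(\mathcal U_{\rm EO}(f)/\kappa(f)\big).$$

*(b) For all $k\ge2$, $\varepsilon>0$ and $\kappa_0\in(0,1/4]$, there is a $k$-group instance with $\mathcal U_{\rm EO}(f)\le\varepsilon$, $\kappa(f)\ge\kappa_0$, and*
$$\mathcal D(f)\ge\Phi_k(\varepsilon/\kappa_0)/30000.$$
*In this instance all groups have base rate $1/2$ and the same absolutely continuous score law, and $\Pr[Y=1\mid S=s,G=g]$ is nondecreasing in $s$.*

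The worst-case distance thus grows like $\sqrt k$ until $k$ reaches about $(\kappa/\varepsilon)^{1/5}$, and then stops growing. Taking $\kappa_0=\varepsilon$ shows that a small gap alone does not force a small distance. The last sentence of the theorem shows that ranking each group correctly does not improve the rate.

The exponent $2/5$ balances three costs in the proof. Put $x=\varepsilon/\kappa$. Rounding to a grid of mesh $h$ costs $h$. Giving up a little information in each of $L$ cells, so that every group has some to spare in every cell, costs about $Lx/h$. Each group then corrects its own defects inside the cells, which costs about $L^{-2}$. The three agree when $L=x^{-1/5}$ and $h=x^{2/5}$.

The same argument applies to vector scores, such as representations trained with a Wasserstein penalty. For $S,T\in[0,1]^n$, read $|\cdot|$ as the maximum norm in the definitions of $\mathcal W_1$, $\mathcal R$ and $\kappa$.

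**Theorem 4.2.** *For scores in $[0,1]^n$ and $\kappa_0\le1/4$, the supremum of $\mathcal D(f)$ over $k$-group instances with $\mathcal U_{\rm EO}(f)\le\varepsilon$ and $\kappa(f)\ge\kappa_0$ equals, up to constants depending only on $n$,*
$$\min\big\{\sqrt{k\varepsilon/\kappa_0},\ (\varepsilon/\kappa_0)^{(n+1)/(3n+2)},\ 1\big\}.$$

### 4.2 How Calibration Restores a Linear Rate

We return to scalar scores. Put $\alpha_1=\max_gp_g$ and $\alpha_0=\max_g(1-p_g)$, and define the weighted gap
$$V=\alpha_1\,\mathcal U_{\rm TPR}(f)+\alpha_0\,\mathcal U_{\rm FPR}(f)\ \le\ \mathcal U_{\rm EO}(f).$$

**Theorem 4.3.** *Let $f$ be calibrated.*

*(a) For any number of groups, there is an exact repair with $\mathcal R_g\le5V$ for all $g$.*

*(b) For two groups, $\mathcal D(f)\le(1+\max\{\rho_1,\rho_2\})\,V$. For every choice of $\rho_1,\rho_2$, this constant is the best possible.*

Under calibration, two distant scores have very different label proportions. An exchange between them corrects the labels in proportion to what it costs. The repaired score need not be calibrated, so there is no conflict with the impossibility theorem of [17].

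### 4.3 The Trade-off Between Risk and Equalized Odds

For positive rates, geometric repair removes a fraction $\lambda$ of the gap at a risk proportional to $\lambda$ [1, Proposition 4.1]. Theorem 4.3 gives the counterpart for equalized odds. It also tolerates imperfect calibration.

**Corollary 4.1.**

*(a) Let $f$ be calibrated and $\lambda\in[0,1]$. The least risk needed to reduce the gap to at most $(1-\lambda)\mathcal U_{\rm EO}(f)$ lies between $\pi\lambda\,\mathcal U_{\rm EO}(f)$ and $5\lambda\,\mathcal U_{\rm EO}(f)$.*

*(b) For any $f$, let $\bar S=\Pr[Y=1\mid S,G]$ and $e=\max_{g,y}\mathbb E[\,|S-\bar S|\mid G=g,Y=y]$. Then $\mathcal D(f)\le5\,\mathcal U_{\rm EO}(f)+21e$.*

## 5 Post-Processing Algorithms That Attain the Bounds

Both algorithms first bring a fixed combination of $\mu_{g,0}$ and $\mu_{g,1}$ to a common measure $m$. The groups then differ only in a density $\phi_g$ that describes the labels. *Swaps* (Lemma A.1) preserve $m$ and turn every $\phi_g$ into one function $\psi$.

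**Algorithm 1: Arbitrary regressors.** Let $\varepsilon=\mathcal U_{\rm EO}(f)$, and number the groups so that group 1 attains $\kappa(f)$. Choose $h$ with $1/h$ an integer, and put $\delta=2\varepsilon/h$.

1. Round $S$ at random, without bias, to one of the two adjacent multiples of $h$.
2. Let $m_g$ and $d_g$ be the images of $(\mu_{g,1}+\mu_{g,0})/2$ and $(\mu_{g,1}-\mu_{g,0})/2$. Turn $m_g$ into $m=m_1$ by moving only its excess over $m_1$. Write the resulting image of $d_g$ as $\phi_gm$.
3. Choose a function $\chi$ in one of two ways.
   - *Few groups.* At each grid point, let $\chi$ be the element of $[\min_g\phi_g,\max_g\phi_g]$ nearest to $0$.
   - *Many groups.* Partition $[0,1]$ into $L$ cells of length $1/L$. For each cell $I$, let $c_I^\pm$ be the least $c\ge0$ with $\int_I((\phi_1)_\pm-c)_+\,dm\le2\delta$. On $I$, set
   $$\chi_\pm=\big(\min\{(\phi_1)_\pm,c_I^\pm\}-L\delta\big)_+,\qquad\chi=\chi_+-\chi_-.\tag{1}$$
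   In each group, swap within cells so that $\chi$ lies between $0$ and the group's density.
4. Apply Lemma A.2 to bring all groups to a common density.

**Algorithm 2: Calibrated regressors.**

1. Put $m_g=\alpha_0\mu_{g,0}+\alpha_1\mu_{g,1}$, which has mass $M=\alpha_0+\alpha_1$. Let $A_g:(0,M)\to[0,1]$ be its quantile function. Replace a score $s$ by a rank $u$ drawn uniformly from $[m_g([0,s)),m_g([0,s])]$. Write the image of $\alpha_1\mu_{g,1}$ as $\phi_g(u)\,du$.
2. Choose a reference group $o$ and a nondecreasing $\psi$ such that
$$\int_u^M\psi\le\int_u^M\phi_g\quad\text{for all $u$ and $g$, with equality at $u=0$.}\tag{2}$$
For two groups, take the minimum of the two right sides. In general, clip $\phi_o$ at both ends. Appendix B.6 specifies these choices.
3. Swap ranks, $u\mapsto u'$, to turn $\phi_g$ into $\psi$.
4. Output $T=A_o(u')$.

## 6 Hard Instances

In both instances the only feature is the score.

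**Uncalibrated scores.** Take $L\ge2$ equally likely groups and parameters $0<h\le1/(8L^2)$ and $0<a\le3/4$. For $j=1,\dots,L$, put
$$s_j=\frac12+\frac{2j-1}{4L},\qquad I_j=[s_j-h,s_j+h],\qquad b_j=2j-L-1.$$
All groups share a score law $m$. It spreads mass $1/2$ uniformly on $[0,1/4]$ and mass $1/(2L)$ uniformly on each $I_j$. Define
$$v_g(s)=\begin{cases}-2/h,&s\in[0,1/4],\\ b_j+\mathbb 1\{j\ne g\}\operatorname{sign}(s-s_j),&s\in I_j,\end{cases}$$
and let
$$\Pr[Y=1\mid S=s,G=g]=\tfrac12\big(1+a(1+hv_g(s))\big).\tag{3}$$
Each cluster $I_j$ has a slightly riskier upper half, except in group $j$, where its two halves are alike. Informally, a repair must either give up this information in most clusters or let group $j$ import riskier individuals from another cluster. The first costs about $h$ and the second about $L^{-2}$.

**Calibrated scores.** Take two groups with $\rho_1\ge\rho_2$ and a small $z>0$. In each group the score is $1/2$ with probability $1-z$. Otherwise it is $1/2+z+z^2$ in group 1 and $1/2+z$ in group 2. Labels are calibrated. As $z\to0$, this instance attains the constant in Theorem 4.3(b).

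## 7 Discussion and Related Work

A small distributional parity gap places a calibrated regressor within a proportional distance of exact equalized odds. Without calibration the guarantee is polynomially weaker, and it depends on the number of groups and on the separation of the classes. Our results concern population distributions and repairs that use the group. We do not claim that the constants in Theorem 4.1, or the constant 5, are optimal.

The closest work on the distance itself is by Nandy et al. [6]. They compute a binned version of $\mathcal D(f)$ by linear programming, and our theorems bound the value of that problem as the bins are refined. Hardt et al. [2] give the optimal post-processing for one operating point, and FROC [16] brings ROC curves within a given tolerance. Chen and Wu [15] bound threshold gaps by differences of score densities. We know of no earlier upper bound on $\mathcal D$ in terms of the averaged gap. The idea of judging a measure against the $\ell_1$ distance to the exact property is taken from the work of Błasiok et al. [8] on calibration.

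Our swaps adapt the martingale couplings of Jourdain and Margheriti [7]. They prove that measures in convex order have a martingale coupling of cost at most $2\mathcal W_1$, and that 2 is sharp. Combined with the convex-order minimum [13], this already yields a linear bound for two calibrated groups with equal base rates. Theorem 4.3 allows arbitrary base rates and any number of groups, and Theorem 4.1 treats scores that are not calibrated. The clipping in Algorithm 2 is a continuous form of the flattest approximation in majorization [11]; see also [12]. Unbiased rounding is a standard tool in calibration [18].

## A Additional Background on Swaps and Randomization

The first lemma is a symmetric form of the construction in [7].

**Lemma A.1 (Swaps).** *Let $m$ be a finite measure on a finite set or an interval, and let $\phi,\psi$ be bounded measurable functions. Suppose $\theta$ couples $(\phi-\psi)_+m$ with $(\psi-\phi)_+m$, and $\psi(u)\ge\psi(v)$ for $\theta$-almost every $(u,v)$. Put*
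$$\sigma(du,dv)=\frac{\theta(du,dv)}{\phi(u)-\phi(v)}.$$
*Then there is a Markov kernel $K$ with $mK=m$ and $(\phi m)K=\psi m$ for which the off-diagonal part of $m(du)K(u,dv)$ is $\sigma$ plus its transpose. The mass of $\sigma$ is at most $m\{\phi<\psi\}$.*

*Proof.* We have $\phi(u)>\psi(u)\ge\psi(v)>\phi(v)$ for $\theta$-almost every pair. So $\phi(u)-\phi(v)$ exceeds both $\phi(u)-\psi(u)$ and $\psi(v)-\phi(v)$. The marginals of $\sigma$ are therefore at most the restrictions of $m$ to the disjoint sets $\{\phi>\psi\}$ and $\{\phi<\psi\}$.

Add diagonal mass to $\sigma$ plus its transpose to obtain a coupling of $m$ with itself, and let $K$ be its kernel. For bounded $\xi$,
$$\int\phi\,(K\xi-\xi)\,dm=\int(\phi(u)-\phi(v))(\xi(v)-\xi(u))\,d\sigma=\int(\psi-\phi)\,\xi\,dm.\qquad\square$$

**Lemma A.2 (Shrinking to a common density).** *Let $m$ be a probability measure on a finite set, and let $\phi_1,\dots,\phi_k$ have mean zero and positive norm. Let $\gamma\in(0,1]$. Suppose that, for every $g$, a function $\chi$ lies pointwise between $0$ and $\phi_g$, and $\|\phi_g-\chi\|\le\frac\gamma2\|\phi_g\|$. Then there are $m$-preserving kernels that send all the $\phi_gm$ to one measure $\psi m$, each moving mass at most $2\gamma$.*

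*Proof.* Scale down whichever of $\chi_+,\chi_-$ has the larger integral, to get a function $\chi'$ of mean zero. Since $\|\chi-\chi'\|=|\int\chi\,dm|\le\|\phi_g-\chi\|$, we have $\|\phi_g-\chi'\|\le\gamma\|\phi_g\|$. Set $\psi=(1-\gamma)\chi'$.

Fix $g$ and write $\phi=\phi_g$. Then
$$(\phi-\psi)_\pm=\gamma\phi_\pm+e_\pm,\qquad e_\pm=(1-\gamma)(\phi-\chi')_\pm.$$
Both $\gamma\phi_\pm$ have integral $\gamma\|\phi\|/2$, and both $e_\pm$ have integral $t\gamma\|\phi\|/2$ for some $t\in[0,1]$. Let $\theta'$ couple $e_+m$ with $t\gamma\phi_-m$. Let $\theta''$ couple $\gamma\phi_+m$ with $(e_-+(1-t)\gamma\phi_-)m$.

Under $\theta=\theta'+\theta''$ we have $\phi(u)>0>\phi(v)$ and $\psi(u)\ge0\ge\psi(v)$, so Lemma A.1 applies. The mass of $\sigma$ is at most
$$\int\frac{d\theta'}{|\phi(v)|}+\int\frac{d\theta''}{\phi(u)}\le\gamma\,m\{\phi<0\}+\gamma\,m\{\phi>0\}\le\gamma.\qquad\square$$

**Lemma A.3.** *If every $\mu_g$ is atomless, restricting to deterministic repairs does not change $\mathcal D(f)$.*

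*Proof.* Rounding the output of an exact repair to a fine finite grid keeps it exact and changes its risk arbitrarily little. We then use the theorem of [9]: given finitely many finite atomless measures $\nu_i$ and a kernel $K$ into a finite set, some measurable map $H$ satisfies $\nu_i\{H=t\}=\int K(s,\{t\})\,d\nu_i$ for all $i$ and $t$. Apply it in each group to $\mu_{g,0}$, $\mu_{g,1}$, and the measures $|s-t|\,\mu_g(ds)$ with $t$ on the grid. This preserves exactness and risk. $\square$

## B Proofs

### B.1 Proof of Proposition 3.1

For each $y$, choose distinct groups $g,g'$ maximizing $\mathcal W_1(\mu_{g,y},\mu_{g',y})$. By the triangle inequality, the repair lowers this distance by at most the sum of the conditional means of $|T-S|$ on the events $\{G=g,Y=y\}$ and $\{G=g',Y=y\}$. The four events that arise are disjoint, and each has probability at least $\pi$. So the four conditional means sum to at most $\mathcal R/\pi$. $\square$

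### B.2 Proof of Proposition 3.2

Let $\mu_1$ be uniform on $[0,1]$ and $\mu_2$ uniform on $[z,1-z]$, with calibrated labels. Both base rates are $1/2$, so $\mu_{g,1}=2s\,\mu_g$ and $\mu_{g,0}=2(1-s)\mu_g$. Hence
$$\mathcal U_{\rm EO}\le\tfrac12\sum_y\|\mu_{1,y}-\mu_{2,y}\|=\|\mu_1-\mu_2\|=4z.$$

Threshold an exact nondecreasing repair. Both groups accept the same fraction $q$, consisting of their highest scores, and the same mass of positives. That mass is $q/2+\ell_gq(1-q)/2$, where $\ell_1=1$ and $\ell_2=1-2z$. Thus $q\in\{0,1\}$ at every threshold, and $T$ is constant. A constant has $\mathcal R_g\ge\ell_g/4\ge1/8$. $\square$

### B.3 Proof of Theorem 4.1(a)

Write $\kappa=\kappa(f)\le1$ and $x=\varepsilon/\kappa$. If $x=0$, use the identity, and if $x\ge1$, use a constant. Otherwise run Algorithm 1.

We call the expected displacement under $(\mu_{g,0}+\mu_{g,1})/2$ the *cost*. The total cost is at most the sum of the costs of the steps, and $\mathcal R_g$ is at most twice the total cost. If all groups reach one density $\psi$, their conditional laws are $(1\pm\psi)m$ and the repair is exact.

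**Steps 1 and 2.** Rounding costs at most $h$. If $|\zeta|\le1$ on the grid, its expected value after rounding is its linear interpolant, which is $(2/h)$-Lipschitz. Therefore $\|m_g-m_1\|\le\varepsilon/h$ and $\|d_g-d_1\|\le\varepsilon/h$.

Step 2 moves mass at most $\varepsilon/(2h)$. Since $|d_g|\le m_g$, it changes $d_g$ by at most $\varepsilon/h$ in norm. The two steps together cost at most $h+x/h$, and
$$\int\phi_g\,dm=0,\qquad\|\phi_g-\phi_1\|\le\delta,\qquad\|\phi_1\|\ge\kappa.\tag{4}$$
The last inequality holds because rounding preserves means, so $\kappa=2\,|\int(s-\frac12)\phi_1\,dm|$.

**Few groups.** Here $\chi$ lies between $0$ and every $\phi_g$, and $|\phi_g-\chi|\le\sum_i|\phi_i-\phi_1|$. Hence $\|\phi_g-\chi\|\le k\delta$.

Put $\gamma=4k\delta/\kappa=8kx/h$. If $\gamma\le1$, then (4) gives $\|\phi_g\|\ge\kappa/2$, and Lemma A.2 applies. The total cost is at most
$$h+x/h+2\gamma\le h+17kx/h.$$
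If $\gamma>1$, a constant repair meets the same bound. For $kx\le1$, the choice $1/h=\lceil(kx)^{-1/2}\rceil$ gives $\mathcal R_g\le70\sqrt{kx}$. For $kx>1$ that bound is trivial.

**Many groups.** By (1), clipping removes at most $2\delta$ for each cell and sign, and the subtraction removes at most $L\delta$ in total. Thus
$$\|\phi_1-\chi\|\le5L\delta.\tag{5}$$

Fix a group $g$ and a cell $I$, and write $c=c_I^+$. Define
$$B=\{v\in I:\ \chi(v)>0,\ \phi_g(v)<\chi(v)\},\qquad C=\{u\in I:\ \phi_1(u)>c,\ \phi_g(u)>c\}.$$
These are disjoint subsets of $\{\phi_1>0\}$, because $\chi\le c$ on $I$. On $B$ we have $\chi\le\phi_1-L\delta$, so
$$|\phi_1-\phi_g|\ge L\delta+|\chi-\phi_g|.\tag{6}$$
In particular, the deficit $\int_B(\chi-\phi_g)\,dm$ is at most $\delta$.

If $B$ is empty we change nothing. Otherwise $c>0$, so $\int_I(\phi_1-c)_+\,dm=2\delta$. By (4),
$$\int_C(\phi_g-c)\,dm=\int_{I\cap\{\phi_1>c\}}(\phi_g-c)_+\,dm\ge2\delta-\delta=\delta.$$
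We can therefore raise $\phi_g$ to $\chi$ on $B$, and lower it on $C$ by the same total amount without going below $c$. The new values are at least $c$ on $C$ and at most $c$ on $B$. So any coupling of the decrease with the increase meets the order condition of Lemma A.1.

Do this in every cell, and repeat it with signs reversed on $\{\phi_1<0\}$. All the sets involved are disjoint. Call the resulting density $\phi_g'$, and let $B^*$ be the union of the deficit sets. Now $\chi$ lies between $0$ and $\phi_g'$ everywhere. Integrating (6) over $B^*$ and using (4) gives
$$m(B^*)\le1/L,\qquad\|\phi_g'-\phi_g\|\le2\delta.$$
Apply Lemma A.1 to the sum of the couplings. It moves mass at most $2/L$, always within a cell, so it costs at most $2/L^2$.

By (4) and (5), $\|\phi_g'-\chi\|\le8L\delta$ and $\|\phi_g'\|\ge\kappa-3\delta$. Put $\gamma=32L\delta/\kappa=64Lx/h$. If $\gamma\le1$, then $\|\phi_g'\|\ge\kappa/2$, and Lemma A.2 applies to the $\phi_g'$. The total cost is at most
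$$h+\frac2{L^2}+\frac{129Lx}{h}.\tag{7}$$
If $\gamma>1$, a constant repair again meets this bound. Take $L=\lfloor x^{-1/5}\rfloor$ and $h=L^{-2}$. Then (7) is at most $141x^{2/5}$, so $\mathcal R_g\le282x^{2/5}$. Using the repair with the best of the three bounds proves the claim. $\square$

### B.4 Proof of Theorem 4.1(b)

Consider instance (3), and put $\phi_g=a(1+hv_g)$. This function is nondecreasing on the support of $m$, has mean zero, and satisfies $|\phi_g|\le a(1+hL)<1$. The base rates are $1/2$, and the conditional score laws are $(1\pm\phi_g)m$.

**Gap and separation.** For $g\ne g'$, the primitive of $(\phi_g-\phi_{g'})m$ consists of two tents, on $I_g$ and $I_{g'}$. Each has base $2h$ and absolute height $ah/(4L)$. Summing over both labels gives
$$\mathcal U_{\rm EO}=ah^2/L.$$
On $[1/2,1]$, the function $v_g$ is nondecreasing with $m$-integral zero, so $\int_{1/2}^1sv_g\,dm\ge0$. Hence
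$$\kappa(f)\ge2\int s\phi_g\,dm\ge2a\left(\tfrac14-\tfrac1{16}\right)=\tfrac38a.$$

**An invariant of exact repairs.** Fix an exact repair, and let $\mathbb E_g$ denote expectation in group $g$. For bounded $\xi$, neither $\mathbb E_g\,\xi(T)$ nor $\mathbb E_g[\phi_g(S)\xi(T)]=\mathbb E_g[(2Y-1)\xi(T)]$ depends on $g$.

Let $\xi_j$ be the symmetric tent of height 1 on $[s_j,s_j+h]$. It is $(2/h)$-Lipschitz, and $\int\xi_j\,dm=1/(8L)$. Since $v_g$ is the same affine function of $\phi_g$ in every group,
$$Z_j=\mathbb E_g\big[(v_g(S)-b_j)\,\xi_j(T)\big]$$
does not depend on $g$. We bound $\sum_jZ_j$ from both sides.

For $s\in I_i$ and $t\in I_j$ with $i\ne j$, we have $|s-t|\ge|i-j|/(4L)$. Therefore
$$|v_g(s)-b_j|\le3|i-j|\le12L\,|s-t|.\tag{8}$$

**Upper estimate.** Evaluate $Z_j$ in group $j$. There $v_j-b_j$ vanishes on $I_j$ and is negative on $[0,1/4]$. By (8), $Z_j\le12L\,\mathcal R_j$. Summing over $j$ gives
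$$\sum_jZ_j\le12L^2\,\mathcal R.\tag{9}$$

**Lower estimate.** Evaluate all the $Z_j$ in a single group $g$. Put $\Psi(s,t)=\sum_j(v_g(s)-b_j)\xi_j(t)$. We claim that, for $s$ in the support of $m$,
$$\Psi(s,t)\ge\Psi(s,s)-12|s-t|/h.$$

- If $s\le1/4$, then $\Psi(s,s)=0$ and $|\Psi(s,t)|\le3/h$. Moreover $\Psi(s,t)=0$ unless $|s-t|\ge1/4$.
- If $s\in I_i$, the term $j=i$ changes by at most $2|s-t|/h$. The other terms vanish at $t=s$, and at most one is nonzero at any $t$. By (8), its size is at most $12L|s-t|\le|s-t|/h$.

This proves the claim. Since $\mathbb E_g\Psi(S,S)=(L-1)/(8L)\ge1/16$, we obtain $\sum_jZ_j\ge1/16-12\,\mathcal R_g/h$. Average over $g$, and use (9) and $L^2\le1/(8h)$. The result is
$$\mathcal R\ge h/216.$$

**Parameters.** Put $x=\min\{\varepsilon/\kappa_0,1\}$, and choose
$$a=3\kappa_0,\qquad L=\min\{k,\lceil2x^{-1/5}\rceil\},\qquad h=\sqrt{Lx}/128.$$
Then $L\ge2$ and $L^5x\le243$, so $h\le1/(8L^2)$. Also $\kappa(f)\ge\kappa_0$, $\mathcal U_{\rm EO}\le\varepsilon$, and $\sqrt{Lx}\ge\Phi_k(\varepsilon/\kappa_0)$. Since $216\cdot128<30000$, the bound follows when $k=L$.

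If $k>L$, split one group into $k-L+1$ identically distributed groups. Averaging their kernels turns any exact repair into an exact repair of the $L$-group instance with the same risk. $\square$

### B.5 Proof of Theorem 4.2

**Upper bound.** In B.3, round the coordinates independently. The multilinear interpolant of a function bounded by 1 is $(2n/h)$-Lipschitz. So (4) holds with $\delta=2n\varepsilon/h$, where its last inequality uses a coordinate that attains $\kappa$. The argument for few groups then applies with $nx$ in place of $x$.

For many groups, use $L=N^n$ cubes of side $1/N$ as cells. Their geometry enters only through their diameter, so (7) becomes
$$h+\frac2{LN}+\frac{129nLx}h.$$
Take $N=\lfloor x^{-1/(3n+2)}\rfloor$ and $h=N^{-(n+1)}$.

**Lower bound.** Given $L\ge2$, put $N=\lceil L^{1/n}\rceil$ and let $h\le1/(8LN)$. Choose distinct centers $s_1,\dots,s_L$ in the grid $\{\frac12+\frac{2i-1}{4N}:1\le i\le N\}^n$. In (3), replace $[0,1/4]$ by the segment $[0,1/4]e_1$ and $I_j$ by $s_j+[-h,h]e_1$. Set $b_j=0$ and read signs in the first coordinate.

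Transport along the segments gives $\mathcal U_{\rm EO}\le ah^2/L$. On each $I_j$, the function $v_g$ has integral zero and is nondecreasing in the first coordinate, so again $\kappa(f)\ge3a/8$. Use the test functions
$$\xi_j(t)=\big(1-2\,|t-s_j-\tfrac h2e_1|/h\big)_+.$$
For $i\ne j$, the support of $\xi_j$ is at distance at least $1/(4N)$ from $I_i$. So $|v_g(s)|\le12N|s-t|$ for $s\in I_i$ and $t$ in that support, which replaces (8). The right side of (9) becomes $12LN\mathcal R$, and the lower estimate is unchanged because $12N\le1/h$. Hence $\mathcal R\ge h/216$.

With $x$ and $a$ as in B.4, take $L=\min\{k,\lceil2x^{-n/(3n+2)}\rceil\}$ and $h=\sqrt{Lx}/256$. Then $hLN\le2\cdot3^{5/2}/256<1/8$, as required, and $h$ is at least a constant times the claimed rate. Extra groups are handled as before. $\square$

### B.6 Proof of Theorem 4.3

Assume $V>0$, since otherwise the identity is exact. We analyze Algorithm 2.

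**Consequences of calibration.** For group $g$, put $\beta_1=\alpha_1/p_g\ge1$ and $\beta_0=\alpha_0/(1-p_g)\ge1$. Calibration gives $m_g=w\mu_g$ and $\alpha_1\mu_{g,1}=\eta\,m_g$, where
$$w(s)=\beta_1s+\beta_0(1-s)\in[1,\beta_0\beta_1],\qquad\eta(s)=\beta_1s/w(s).$$
Direct calculation shows that
$$\eta(s)-\eta(s')=\frac{\beta_0\beta_1(s-s')}{w(s)w(s')},\qquad s-\eta(s)=\frac{(\beta_0-\beta_1)s(1-s)}{w(s)}.\tag{10}$$

The rank $u$ satisfies $A_g(u)=S$, and it has density $1/w(A_g(u))\le1$ in group $g$. The function $\phi_g=\eta\circ A_g$ is nondecreasing with integral $\alpha_1$, and the image of $\alpha_0\mu_{g,0}$ is $(1-\phi_g)\,du$.

By (10), $A_g-\phi_g$ has constant sign. It is nonnegative for a group with the largest base rate, where $\beta_1=1$. It is nonpositive for a group with the smallest, where $\beta_0=1$. Finally,
$$\|A_g-A_{g'}\|=\int_0^1\big|m_g([0,t])-m_{g'}([0,t])\big|\,dt\le V.\tag{11}$$

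**The risk of the algorithm.** Suppose $\psi$ satisfies (2). Then $(\phi_g-\psi)_+\,du$ stochastically dominates $(\psi-\phi_g)_+\,du$, so their quantile coupling $\theta$ is carried by $\{u\ge v\}$. Since $\psi$ is nondecreasing, Lemma A.1 applies with Lebesgue measure. After the swap, the conditional rank densities are $\psi/\alpha_1$ and $(1-\psi)/\alpha_0$ in every group. The repair is therefore exact.

Write $s=A_g(u)$ and $s'=A_g(v)$. By (10), the swap changes the value of $A_g$ by an expected amount
$$\int|s-s'|\Big(\frac1{w(s)}+\frac1{w(s')}\Big)d\sigma=\int\frac{w(s)+w(s')}{\beta_0\beta_1}\,d\theta\le2\int d\theta=\|\phi_g-\psi\|.$$
The swap preserves Lebesgue measure, so the new rank still has density at most 1. Hence
$$\mathcal R_g\le\|\phi_g-\psi\|+\|A_g-A_o\|.\tag{12}$$

**Part (a).** Put $e_g=\int A_g-\alpha_1$, so that $|e_g|=\|A_g-\phi_g\|$. Choose $o$ to minimize $|e_o|$. By the sign properties above, each $g$ has some $g'$ with $e_ge_{g'}\le0$. Thus
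$$|e_g|+|e_o|\le|e_g|+|e_{g'}|=|e_g-e_{g'}|\le V.$$
With (11), this gives $\|\phi_g-\phi_o\|\le2V$. The two functions have equal integrals, so
$$\int_u^M\phi_g\ge\int_u^M\phi_o-V\quad\text{for all }u.\tag{13}$$

Let $r=\alpha_1/M$. If $\int(\phi_o-r)_+\le V$, take $\psi\equiv r$. It satisfies (2) because every $\phi_g$ is nondecreasing with average $r$. Otherwise choose $c_-<r<c_+$ with
$$\int(\phi_o-c_+)_+=\int(c_--\phi_o)_+=V,$$
and let $\psi$ be $\phi_o$ clipped to $[c_-,c_+]$.

The clipping acts on two intervals $(0,u_-)$ and $(u_+,M)$. On $[u_-,u_+]$, condition (2) is exactly (13). On each clipped interval, $u\mapsto\int_u^M(\phi_g-\psi)$ is concave and is nonnegative at both endpoints. So (2) holds everywhere.

In both cases $\|\phi_o-\psi\|\le2V$. By (11) and (12), $\mathcal R_g\le5V$.

**Part (b), upper bound.** Say $p_1\ge p_2$. Then $\phi_1-\phi_2\le A_1-A_2$, so
$$\|\phi_1-\phi_2\|=2\int(\phi_1-\phi_2)_+\le2V.$$
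Define $\psi$ by $\int_u^M\psi=\min_g\int_u^M\phi_g$. This minimum is concave, so $\psi$ is nondecreasing and satisfies (2). Almost everywhere $\psi$ equals $\phi_1$ or $\phi_2$. Hence $\sum_g\|\phi_g-\psi\|=\|\phi_1-\phi_2\|\le2V$. Take $o$ to be the larger group. By (12),
$$\mathcal R\le2\rho_oV+(1-\rho_o)V=(1+\rho_o)V.$$

**Part (b), sharpness.** Use the calibrated instance of Section 6, and let $z\to0$. Write $t_1=\frac12+z+z^2$ and $t_2=\frac12+z$ for the high scores. Given either label, the probability of the high score is asymptotic to $z$ in each group, and the two probabilities differ by $O(z^3)$. So $\mathcal U_{\rm TPR}$, $\mathcal U_{\rm FPR}$ and $V$ are all asymptotic to $z^3$.

The likelihood ratio $d\mu_{g,1}/d\mu_{g,0}$ equals $\frac{s}{1-s}\cdot\frac{1-p_g}{p_g}$. Let $\Lambda_g^-$ and $\Lambda_g^+$ be its values at the low and high scores. Since $p_1-p_2=z^3$,
$$\Lambda_2^--\Lambda_1^-\sim4z^3,\qquad\Lambda_1^+-\Lambda_2^+\sim4z^2,\qquad\Lambda_1^+-\Lambda_1^-\sim4z.$$
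Let $\omega_0\sim z^2$ and $\omega_1\sim z$ be the first two differences divided by the third.

Take any exact repair, with common conditional output laws $\nu_0,\nu_1$. Put $q_g(t)=\Pr[S=t_g\mid T=t,G=g,Y=0]$. In both groups, $d\nu_1/d\nu_0=(1-q_g)\Lambda_g^-+q_g\Lambda_g^+$. Equating the two expressions gives
$$q_1=\omega_0(1-q_2)+(1-\omega_1)q_2.$$
It follows that
$$\sum_g\rho_g\,\mathbb E\big[|T-S|\,\big|\,G=g,Y=0\big]=\int\big((1-q_2)C_0+q_2C_1\big)\,d\nu_0,$$
where
$$\begin{aligned}C_0(t)&=\rho_1\omega_0|t-t_1|+(1-\rho_1\omega_0)\,|t-\tfrac12|,\\ C_1(t)&=\rho_1(1-\omega_1)|t-t_1|+\rho_1\omega_1|t-\tfrac12|+\rho_2|t-t_2|.\end{aligned}$$
For small $z$, the triangle inequality and $\rho_1\ge\rho_2$ give
$$C_0\ge\rho_1\omega_0z,\qquad C_1\ge\rho_1\omega_1z+\rho_2(1-2\omega_1)z^2.$$
Since $\int q_2\,d\nu_0\sim z$, the integral is at least $(2\rho_1+\rho_2-o(1))z^3$, uniformly over repairs. Finally $\mu_g\ge(1-O(z))\mu_{g,0}$, so $\mathcal D(f)\ge(1+\rho_1-o(1))V$. $\square$

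### B.7 Proof of Corollary 4.1

(a) The lower bound is Proposition 3.1. For the upper bound, apply the repair of Theorem 4.3(a) with probability $\lambda$, and otherwise keep $S$. This multiplies its risk by $\lambda$. At every threshold, it multiplies each original TPR and FPR gap by $1-\lambda$.

(b) The score $\bar S$ is calibrated and is a function of $(S,G)$. Replacing $S$ by $\bar S$ has risk at most $e$ and raises $\mathcal U_{\rm EO}$ by at most $4e$. Following it with the repair of Theorem 4.3(a) gives total risk at most $e+5(\mathcal U_{\rm EO}(f)+4e)$. $\square$
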